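# The Optimal Runtime of Multi-Recombinant Evolution Strategies on the Rastrigin Function, and a Population Control That Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $(\mu/\mu_I,\lambda)$-ES is analyzed on the $N$-dimensional Rastrigin function with amplitude $A$ and frequency $\alpha$, and on variants with other wave shapes. The smallest runtime achievable by controlling population size, mutation strength and restarts is determined. In the limit $N\to\infty$ followed by $\Lambda=\alpha^2A\to\infty$, it is asymptotic to $\Lambda N\ln N$ times an explicit constant close to $1/4$. The lower bound concerns the time until the parent enters the global basin. It holds even if the controller knows the function, provided that the mutation strength stays in a fixed interval, the truncation ratio is bounded below, the learning parameter is $O(1/\sqrt N)$, and runs start away from the optimizer. A comparison-based strategy that knows neither $A$ nor $\alpha$ attains the bound, given a sufficiently large initial mutation strength and a starting point of moderate size. In contrast, log-normal self-adaptation with such a learning parameter and truncation ratio, started with a large mutation strength, needs at least of order $\Lambda^2N\ln N/\ln\Lambda$ evaluations to settle in the global basin, however its population is controlled.

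**Index Terms**—Evolution Strategy, Rastrigin Function, Population Control, Self-Adaptation, Expected Runtime

## I. Introduction

Evolution Strategies (ES) [1] with large populations often find the global minimizer among exponentially many local ones [2]. The standard test case is the Rastrigin function. Approximate models, which treat its oscillation as noise, predict a necessary population size of order $\sqrt N\ln N$ [3], see also [4]. Omeradzic and Beyer [5] added self-adaptation to these models. They proposed a learning parameter $\tau$ and compared parameter settings by measuring the expected runtime with restarts. They also pointed out that a black-box method knows neither amplitude nor frequency, and they left adaptive population control as an open direction.

Two questions arise. How small can the runtime be made by *any* control of the strategy parameters? Can this minimum be reached without knowing the landscape?

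Restarts with growing populations [6] and online population control [7]–[9] have been studied through experiments and approximate models. Rigorous results cover linear convergence on scaling-invariant functions [10], convergence to local minima [11], and global convergence of related consensus schemes through mean-field limits [12]. General lower bounds for comparison-based search [13] do not depend on the multimodality. To the author's knowledge, neither question has been answered.

This paper answers both for intermediate recombination, asymptotically and with a sharp constant. Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and let $c_\vartheta=\phi(\Phi^{-1}(\vartheta))/\vartheta$ be the usual progress coefficient. Put

$$\Lambda:=\alpha^2A,\qquad e_*:=\max_{0<\vartheta<1}\vartheta c_\vartheta^2\approx0.405,\qquad B_*:=\frac{\Lambda}{\pi^2e_*}\approx0.25\,\Lambda. \tag{1}$$

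The maximum is attained at $\vartheta_*\approx0.27$, the value known from the sphere model [14]. The results hold for large fixed $\Lambda$ and $N\to\infty$, under the conditions on parameters and initialization given in the theorems.

1. Every admissible control of mutation strength, population and restarts needs about $B_*N\ln N$ evaluations or more to enter the global basin (Theorem 1).
2. A simple rule that uses neither $A$ nor $\alpha$ optimizes the function with about $B_*N\ln N$ evaluations (Theorem 2).
3. Self-adaptation with $\tau=O(1/\sqrt N)$, which includes all values of $\tau$ recommended in [5], is slower by a factor of order at least $\Lambda/\ln\Lambda$. Population control cannot remove this factor (Theorem 3).

The factor $\ln N$ comes from the last few components that remain in wrong basins. A similar effect underlies lower bounds for estimation-of-distribution algorithms on bit strings [15].

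Sec. II introduces the functions and strategies, and Sec. III describes a single generation. The three theorems are proved in Secs. IV, V and VI. Sec. VII discusses their scope.

## II. Test Function and Evolution Strategies

The objective is

$$f(\mathbf y)=\sum_{i=1}^N\big[y_i^2+A\,h(\alpha y_i)\big].$$

The wave shape $h$ is real-analytic, even and $2\pi$-periodic, with $h(0)=0<h''(0)$ and $h'>0$ on $(0,\pi)$. Its variance over a period is normalized to $1/2$. The Rastrigin function has $h=1-\cos$.

From now on lengths are multiplied by $\alpha$ and function values by $\alpha^2$. This gives

$$f(\mathbf y)=\sum_i g(y_i),\qquad g(u)=u^2+\Lambda h(u).$$

The *global basin* of the gradient flow is $\mathcal B=(-a,a)^N$, where $a$ is the first positive zero of $g'$. One has $a>\pi$, and $a\to\pi$ as $\Lambda\to\infty$. All strategies below are invariant under rotations and translations, so they do not exploit separability.

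Write $s=\sigma^2$ and $\vartheta=\mu/\lambda$. The brackets $\langle\cdot\rangle$ denote the average over the $\mu$ best offspring.

**Algorithm 1** Controlled $(\mu/\mu_I,\lambda)$-ES

1. Choose $\sigma$, $\tau$ and integers $1\le\mu<\lambda$, depending on the past.
2. Draw independent $\xi_l\sim\mathcal N(0,1)$ and $\mathbf z_l\sim\mathcal N(\mathbf 0,\mathbf I_N)$ for $l=1,\dots,\lambda$.
3. Set $\mathbf x_l=\sigma e^{\tau\xi_l}\mathbf z_l$ and evaluate $f(\mathbf y+\mathbf x_l)$.
4. Set $\mathbf y\leftarrow\mathbf y+\langle\mathbf x\rangle$. Return to Line 1, or restart from a new point.

The controller in Line 1 may know $f$, its minimizer and all earlier samples. It is called *admissible* if

$$s_{\min}\le s\le s_{\max},\qquad\vartheta\ge\vartheta_{\min},\qquad0\le\tau\le\sqrt{\kappa/N}$$

for some positive constants $s_{\min},s_{\max},\vartheta_{\min},\kappa$ independent of $N$. The bound $s_{\min}$ plays the role of the stopping threshold for $\sigma$ in [5]. The $\sigma$SA-ES of [5] is the case in which the next $\sigma$ equals $\langle\sigma e^{\tau\xi}\rangle$.

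The following strategy will turn out to be optimal. It uses $\tau=0$ and $\gamma:=c_{\vartheta_*}/\sqrt N$.

**Algorithm 2** ES with growing population

For $t=0,1,2,\dots$:

1. Set $\mu=\lceil(1+\gamma)^t\sqrt N\ln\ln N\rceil$ and $\lambda=\lceil\mu/\vartheta_*\rceil$.
2. Perform one generation of Algorithm 1.
3. Set $s\leftarrow(1+\gamma)\langle\|\mathbf x\|^2\rangle/N$.
4. If the evaluation count of this main loop has just reached $k^2N\ln N$ for an integer $k\ge1$, perform *side run* $k$.

Side run $k$ starts from a copy of $\mathbf y$ and leaves the main loop unchanged. It uses $\mu'=\lceil\sqrt{kN}\rceil$, $\lambda'=\lceil\mu'/\vartheta_*\rceil$ and the schedule

$$s'_j=\frac{2s}{\gamma\mu}\big(1-k^{-1/4}N^{-1/2}\big)^j.$$

It stops after $\lceil3k^{1/4}\sqrt N\ln N\rceil$ generations and evaluates its last parent.

The ingredients have precedents. Line 3 inherits the realized mutation length, as in derandomized self-adaptation [16]. Growing populations are used against noise in [7], and rescaling $\sigma$ when $\mu$ changes is studied in [9]. Here the common rate $\gamma$ in Lines 1 and 3 makes the steady state optimal for every $A$, $\alpha$ and $h$ covered by Theorem 2.

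## III. Definitions and Preliminary Results

The symbol $o(1)$ refers to $N\to\infty$. Unless stated otherwise, constants $C$ may depend on all fixed parameters, but not on $N$, the parent or the controller. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every fixed power of $1/N$, uniformly in the same sense. Polynomially many such events hold simultaneously w.o.p.

### A. Smoothing and Fitness Variance

For $Z\sim\mathcal N(0,1)$ put $h_s(u)=\mathrm E\,h(u+\sqrt sZ)$, and define $g_s$ in the same way. Then $g_s'(u)=2u+\Lambda h_s'(u)$. Expansion in Hermite polynomials gives

$$d_s(u)^2:=\operatorname{Var}g(u+\sqrt sZ)=s\,g_s'(u)^2+\tfrac12s^2g_s''(u)^2+\Lambda^2\omega_s(u). \tag{2}$$

Here $\omega_s(u)$ is the part of $\operatorname{Var}h(u+\sqrt sZ)$ carried by degrees three and higher. It is continuous, periodic in $u$, and positive because $h$ is not a polynomial.

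The Fourier series of $h$ and $h^2$ show that $|h_s'|+|h_s''|\le C_he^{-s/2}$ and that $\omega_s\to1/2$ uniformly as $s\to\infty$. In particular, $\omega_s$ is bounded below on every range $s\ge s_{\min}$. The function $\underline d(s):=\min_ud_s(u)$ is positive and continuous.

Fix $0<\varepsilon\le1/20$ and put $s_1:=4\ln\Lambda$. Since $h_s'(0)=0$, for large $\Lambda$ one has

$$|g_s'(u)-2u|\le\varepsilon|u|,\quad|g_s''(u)-2|\le\varepsilon,\quad|2\omega_s(u)-1|\le\varepsilon\qquad(s\ge s_1). \tag{3}$$

On $[\pi,2\pi]$ the function $h_s'$ solves the heat equation with zero boundary values and negative initial data. It therefore stays negative in the interior. For large $\Lambda$ and $u\in[\pi+\varepsilon,\pi+2\varepsilon]$ this gives

$$g_s'(u)\le2u\quad\text{for all }s,\qquad g_s'(u)<0\quad\text{for }0\le s\le1. \tag{4}$$

### B. One Generation

Let $Q=f(\mathbf y+\mathbf x)$ be the fitness of an offspring, and let $D^2=\operatorname{Var}Q$. Conditioning on $\xi$ and using (2) shows that, in an admissible generation,

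$$D^2\ge(1-o(1))N\underline d(s)^2,\qquad D^2\ge(N+\|\mathbf y\|^2)/C. \tag{5}$$

By analyticity, $Q$ has no atoms. Let $q$ be the $(\mu+1)$-st smallest fitness. Given $q$, the selected offspring in random order are independent, each with the law conditioned on $Q<q$. Expectation under this law is denoted by $\mathrm E_q$.

The number $p=\Pr(Q<q)$, computed with $q$ held fixed, is a uniform order statistic. If $\mu$ is at least a fixed positive power of $N$, then $p=\vartheta+o(1)$ w.o.p. The conditioned law then has bounded density with respect to the original one. Sub-Gaussian and sub-exponential bounds thus carry over up to constants.

**Lemma 1.** *Consider an admissible generation with an arbitrary parent and with $\mu$ at least a fixed positive power of $N$. W.o.p., $q$ is such that the following holds with a number $\hat c=c_\vartheta+o(1)$, $\hat c\ge0$.*

*(a) $\mathrm E_qx_i=-\hat c\,s\,g_s'(y_i)/D+r_i$, where $\|\mathbf r\|\le CN^{-1/2}$.*

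*(b) $\mathrm E_q\xi=-\hat c\,\tau s\sum_ig_s''(y_i)/D+o(1)$.*

*(c) If $\tau=0$ and $\|\mathbf y\|_\infty\le\ln N$, then $\|\mathbf r\|_\infty\le CN^{-0.7}$, $\mathrm E_qz_i^2=1+o(1)$, and*

$$\mathrm E_q\|\mathbf z\|^2=N-\hat c\,s\sum_ig_s''(y_i)/D+o(\sqrt N).$$

The leading terms correspond to the progress rate and the self-adaptation response used in [5]. The proof is given in Appendix A.

## IV. Lower Bound for Arbitrary Control

**Theorem 1.** *For every $\eta\in(0,1)$ there is $\Lambda_0=\Lambda_0(h,\eta)$ such that the following holds for fixed $\Lambda\ge\Lambda_0$. Consider any admissible controller and any restart rule. Assume that every run starts with $|y_i|\ge2\pi$ for at least a fixed positive fraction of the components. Then w.o.p. no parent produced within the first $(1-\eta)B_*N\ln N$ evaluations lies in $\mathcal B$.*

In particular, the expected number of evaluations until $\mathcal B$ is entered, restarts included, is at least $(1-\eta-o(1))B_*N\ln N$.

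The idea is that a component with inward drift $m$ and step variance $v$ holds its position with probability roughly $\exp(-m^2/2v)$. Just outside the basin, $m^2/2v$ is at most about $\lambda/(B_*N)$, whatever parameters are chosen. The next subsection makes this precise.

### A. Counting Components Outside the Basin

Let $\chi$ be nondecreasing and continuous, zero on $(-\infty,0]$, linear with positive slope on $[0,\varepsilon/2]$, equal to one on $[\varepsilon,\infty)$, and smooth on $(0,\infty)$. Put $\nu=\lceil100/\varepsilon\rceil$ and $\psi=\chi^\nu$. Where $\psi>0$,

$$\psi''=\frac{\nu-1}{\nu}\frac{\psi'^2}{\psi}+\nu\chi^{\nu-1}\chi''\ge\frac{\nu-1}{\nu}\frac{\psi'^2}{\psi}-C\psi.$$

Completing the square gives, for every real $\beta$,

$$\tfrac12\psi''-\beta\psi'\ge-\Big(\frac{\nu}{\nu-1}\frac{\beta_+^2}{2}+C\Big)\psi. \tag{6}$$

A smoothed count of the components beyond the level $b$ is

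$$\Psi(\mathbf y,b)=\sum_i\big[\psi(y_i-b)+\psi(-y_i-b)\big].$$

One always has $\Psi(\mathbf y,-1)\ge N$. By (4), $\Psi(\mathbf y,\pi+\varepsilon)>0$ implies $\mathbf y\notin\mathcal B$.

Consider admissible generations of one run, numbered from a stopping time, and put $v_t=s_t/\mu_t$. Let the levels $b_t\in[-1,\pi+\varepsilon]$ satisfy $b_{t+1}=b_t+\theta_tv_t$. The speed $\theta_t\in[0,\ln^2N]$ is chosen before generation $t$ is sampled. Define

$$G_t=\max_{b_t\le u\le b_{t+1}+\varepsilon}g'_{s_t}(u)_+,\qquad\iota_t=\frac{e_*s_tG_t^2}{2\underline d(s_t)^2},$$

and the accumulated loss

$$\ell_t=\sum_{j<t}\Big[(1+\varepsilon)\iota_j\frac{\lambda_j}{N}+\Big(\frac{2\theta_j^2}{\varepsilon}+C_0\Big)v_j\Big]. \tag{7}$$

Write $\Psi_t=\Psi(\mathbf y_t,b_t)$.

**Lemma 2.** *Let $B$ be fixed, let the constant $C_0\ge1$ be large enough, and assume $\Psi_0\ge N^{1-\varepsilon}$. Then w.o.p. $\Psi_t\ge N^{2\varepsilon}$ for all $t$ with $\ell_t\le(1-4\varepsilon)\ln N$ and $\sum_{j<t}\lambda_j\le BN\ln N$.*

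*Proof.* Stop before a generation that would exceed either budget. Then $\sum v_t\le\ln N$. It suffices to show that w.o.p.

$$\ln\Psi\ge\ln\Psi_0-\ell-\varepsilon\ln N \tag{8}$$

is never violated. Before a first violation, $\Psi\ge N^{2\varepsilon}$.

*Generations with $\mu\le N^{\varepsilon/2}$.* Condition on the $\xi_l$, which w.o.p. are bounded by $\ln N$ in absolute value. For a fixed set of $\mu$ offspring, the recombined step has law $\mathcal N(\mathbf 0,v'\mathbf I)$ with $v'=(1+o(1))v$. Apply (6) to a Brownian motion run for time $v'$, with $\beta=\theta v/v'$. The resulting count $\Psi'$ satisfies

$$\mathrm E\Psi'\ge e^{-(2\theta^2+C)v}\Psi\ge N^{2\varepsilon}.$$

The last inequality uses (8) and the budget for $\ell$.

The count $\Psi'$ is a sum of $N$ independent terms in $[0,2]$. By Chernoff's bound, it falls below $(1-N^{-\varepsilon/2})\mathrm E\Psi'$ with probability at most $\exp(-N^\varepsilon/4)$. There are at most $2^\lambda$ sets, and $\lambda\le CN^{\varepsilon/2}$. Hence w.o.p. the bound holds for the selected set. Since $N^{-\varepsilon/2}\le v/s_{\min}$, the decrease of $\ln\Psi$ is covered by (7).

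*Generations with $\mu>N^{\varepsilon/2}$.* Reveal $q$, and add the selected vectors $\mathbf x/\mu$ to the parent one at a time. Put $w=s/\mu^2\le CN^{-\varepsilon}$. In each step raise the level by $\theta w$ and charge the fraction $1/\mu$ of the generation's loss.

If some $|z_i|$ or $|\xi|$ exceeds $\ln N$, set the increment of $\Psi$ to zero. W.o.p. this never happens, and it changes conditional moments by less than any power of $1/N$. In all other steps, each argument of $\psi$ moves by at most $\sqrt w\ln^2N$.

For $m\le3$ one has $|\psi^{(m)}(u+u')|\le C(\chi(u)^{\nu-3}+|u'|^{\nu-3})$. Summing over the $2N$ terms of $\Psi$ and using Hölder's inequality gives

$$\sum|\psi^{(m)}|\le CN^{3/\nu}\Psi,\qquad\sum|\psi^{(m)}|^2\le C\Psi. \tag{9}$$

These bounds also hold at the intermediate points of a step. Taylor's formula therefore yields

$$\Delta\Psi=\sum\psi'\cdot\Big(\pm\frac{x_i}{\mu}-\theta w\Big)+\frac12\sum\psi''\cdot\frac{x_i^2}{\mu^2}+O(wN^{-\varepsilon/3}\Psi). \tag{10}$$

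By Cauchy–Schwarz and (9), $|\mathrm E_q\sum\psi''\cdot(z_i^2-1)|\le C\sqrt\Psi$. Also $e^{2\tau\xi}=1+O(\ln N/\sqrt N)$. The second-order term thus has mean $\frac w2\sum\psi''$, up to the error already shown in (10).

For the first-order term use Lemma 1(a). The vector $\mathbf r$ contributes at most $C\sqrt\Psi/(\mu\sqrt N)$. The main part involves $g_s'$ at the start of the generation, so this position must be compared with the current one.

By Hoeffding's inequality, all centered partial sums within the generation are w.o.p. at most $\sqrt v\ln^2N=o(1)$ in every component. The mean displacement of component $i$ is at most $C(1+|y_i|)/\sqrt N$. A term with $\psi'\ne0$ therefore started within $o(1)$ of $[b_t,b_{t+1}+\varepsilon]$. Since $g_s'$ is odd, (6) applies to both signs with

$$\beta=\theta+\hat c\,\mu\,(G_t+o(1))/D.$$

For $X=\Delta\Psi/\Psi$ this gives

$$\mathrm E_qX\ge-w\Big(\frac{\nu}{\nu-1}\frac{\beta^2}{2}+C\Big)-\frac{CN^{-\varepsilon}}{\mu\sqrt N}. \tag{11}$$

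Now use $\hat c^2\mu\le(e_*+o(1))\lambda$, the bound (5), and

$$(u+\theta)^2\le(1+\varepsilon/2)u^2+(1+2/\varepsilon)\theta^2.$$

Summed over a generation, the first term of (11) is covered by (7) up to $o(\lambda/N)$. These errors total $o(\ln N)$. Since $2N^{-1/2}\le\mu/N+1/\mu$, the second term totals $O(N^{-\varepsilon}\ln N)$ over all generations.

*Fluctuations.* By (9) and (10), $|X|\le N^{-\varepsilon/3}$ and $\mathrm E_qX^2\le wN^{-\varepsilon/2}$. The sum of all $w$ is at most $\ln N$.

Freedman's inequality [17] states that a martingale with increments bounded by $L$ and predictable variation at most $V$ ever exceeds $u$ with probability at most $\exp(-u^2/(2V+2Lu))$. Apply it to the centered sums of $X$ and of $X^2$. W.o.p. one has $|\sum(X-\mathrm E_qX)|\le1$ and $\sum X^2\le1$ at all times.

As $\ln(1+X)\ge X-X^2$, it follows that $\ln\Psi\ge\ln\Psi_0-\ell-o(\ln N)$ up to and including any first violation of (8). Hence there is no violation. ∎

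### B. Proof of Theorem 1

Suppose that the level rests at $\pi+\varepsilon$. Then (2)–(4) give

$$\iota_t\le\begin{cases}0,&s_t\le1,\\[2pt] C_h\,s_t/\Lambda^2,&s_t\ge1,\\[4pt]\dfrac{2e_*(\pi+2\varepsilon)^2s_t}{(1-\varepsilon)(2s_t^2+\Lambda^2/2)},&s_t\ge s_1.\end{cases} \tag{12}$$

Since $2s^2+\Lambda^2/2\ge2s\Lambda$, for large $\Lambda$ and all $s_t$ one has

$$\iota_t\le\iota_*:=\frac{e_*(\pi+2\varepsilon)^2}{(1-\varepsilon)\Lambda}.$$

Put $n=(1-\eta)B_*N\ln N$. Choose $\varepsilon=\varepsilon(\eta)$ so small that $(1+\varepsilon)\iota_*n/N\le(1-6\varepsilon)\ln N$.

It remains to control the terms $v_t$ in (7). Divide each run into *epochs*, which are minimal consecutive blocks of generations with $\sum v_t\ge5$. Every epoch has $\sum v_t\le5+s_{\max}$. Apply Lemma 2 in two ways:

- from the start of each run, with the constant level $\pi+\varepsilon$;
- from the start of each epoch, with $b_0=-1$ and speed one, reduced in the last move so that the level stops at $\pi+\varepsilon$.

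In the second case the level comes to rest within that epoch. There are at most $2n$ applications, so w.o.p. all their conclusions hold.

Let $J$ be a large constant, and consider any parent produced within the budget $n$. If its run has completed fewer than $J$ epochs, the first application has $\ell\le(1-6\varepsilon)\ln N+O(1)$.

Otherwise, one of the last $J$ completed epochs used at most $n/J$ evaluations. Use the application that starts there. During that epoch $\iota_t\le C$, and afterwards $\iota_t\le\iota_*$. Hence

$$\ell\le\frac{Cn}{JN}+(1-6\varepsilon)\ln N+O(J).$$

For large $J$ and $N$, both cases give $\ell\le(1-4\varepsilon)\ln N$. Thus $\Psi(\mathbf y,\pi+\varepsilon)>0$, and the parent lies outside $\mathcal B$. ∎

## V. Population Control

**Theorem 2.** *For every $\eta\in(0,1)$ there is $\Lambda_0=\Lambda_0(h,\eta)$ such that the following holds for fixed $\Lambda\ge\Lambda_0$ and any fixed $K$. Start Algorithm 2 with*

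$$8\ln\Lambda\le s_0\le K,\qquad\|\mathbf y_0\|^2\le KN,\qquad\|\mathbf y_0\|_\infty\le K\sqrt{\ln N}.$$

*With probability $1-O(N^{-c})$ for some $c>0$, the parent enters $\mathcal B$ and a point with $f\le1/N$ is evaluated within $(1+\eta)B_*N\ln N$ evaluations, side runs included. Until then the main loop is admissible for suitable constants.*

If the algorithm is restarted after every $N\ln^2N$ evaluations, its expected runtime is consequently at most $(1+\eta+o(1))B_*N\ln N$. Choosing $s_0$ too large by a constant factor does not affect this bound.

Throughout the proof, $\varepsilon$ is small in terms of $\eta$, and the constants implied by $O(\varepsilon)$ are absolute. Put $k_*=\lceil((1+\eta/2)B_*)^{1/2}\rceil$. Let $t_*$ be the deterministic generation at which side run $k_*$ starts. Summing the geometric population sizes gives

$$\frac{\mu_{t_*}}{\gamma\vartheta_*}=(1+o(1))\,k_*^2N\ln N,\qquad t_*=O(\sqrt N\ln\ln N). \tag{13}$$

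Side run $k$ costs at most $12k^{3/4}N\ln N$ evaluations. The total cost through side run $k_*$ is therefore at most $(k_*^2+12k_*^{7/4}+o(1))N\ln N$. For large $\Lambda$ this is below the claimed bound. It remains to show that this side run succeeds.

Two elementary facts are used. First, if $\tau=0$ and $\lambda=o(N)$, Gaussian concentration and a union bound over at most $2^\lambda$ sets give, w.o.p.,

$$\|\langle\mathbf x\rangle\|^2\le(1+o(1))Ns/\mu. \tag{14}$$

Second, let $u_{t+1}=(1-\gamma_t)u_t+M_{t+1}-M_t$ with $\gamma_t\in[0,1]$ and $M_0=0$. Then $u_{t+1}-M_{t+1}$ is a convex combination of $u_t-M_t$ and $-M_t$. Hence

$$|u_t|\le|u_0|+2\max_{j\le t}|M_j|. \tag{15}$$

### A. Dynamics and Steady State

Put $R_t=\|\mathbf y_t\|^2/N$ and $s_{\max}=100(K+1+\Lambda)$. Stop the process when an event that holds w.o.p. fails, or when one of the conditions

$$s_1\le s_t\le s_{\max},\qquad R_t\le K+1,\qquad\|\mathbf y_t\|_\infty\le\ln N \tag{16}$$

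is violated. By (2) and (3), $2s_t\sqrt N/D=(1+O(\varepsilon))\rho_t$, where

$$\rho_t:=\Big(\frac{R_t}{s_t}+\frac12+\frac{\Lambda^2}{8s_t^2}\Big)^{-1/2}.$$

Let $\boldsymbol\zeta_t=\langle\mathbf x\rangle-\mathrm E_q\mathbf x$. Its projections on unit vectors are conditionally centered and sub-Gaussian, with variance proxy $Cs_t/\mu_t$. W.o.p. the following recursions hold:

$$y_{t+1,i}=(1-\gamma\rho_{t,i})y_{t,i}+\zeta_{t,i}+O(N^{-0.7}),\qquad\rho_{t,i}=(1+O(\varepsilon))\rho_t, \tag{17}$$

$$\ln s_{t+1}=\ln s_t+\gamma\big(1-\rho_t+O(\varepsilon)\big), \tag{18}$$

$$R_{t+1}\le\big(1-(2+O(\varepsilon))\gamma\rho_t\big)R_t+(1+o(1))s_t/\mu_t. \tag{19}$$

Equation (17) is Lemma 1(a) and (c) combined with (3). Equation (18) follows from Lemma 1(c), because the selected average of the sub-exponential variables $(\|\mathbf z\|^2-N)/\sqrt N$ is w.o.p. within $o(1)$ of its mean. For (19), expand $\|\mathbf y+\langle\mathbf x\rangle\|^2$ and use (14). The cross terms with $\boldsymbol\zeta_t$ and $\mathbf r$ contribute $O(N^{-0.7})=o(s_t/\mu_t)$ to $R_{t+1}$.

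These recursions preserve (16):

- For large $\Lambda$, one has $\rho_t<1/2$ when $s_t\le2s_1$, and $\rho_t>1.3$ when $s_t\ge s_{\max}/2$. So (18) keeps $s_t$ in its interval.
- The number $\rho_t$ is bounded below, and $s_t/\mu_t=o(\gamma)$. So (19) keeps $R_t\le K+1$.
- The sum of all $s_t/\mu_t$ is $O(1/\ln\ln N)$. W.o.p. all partial sums of noise and error terms in (17) are thus at most $\sqrt{\ln N}$. By (15), $\|\mathbf y_t\|_\infty\le(K+2)\sqrt{\ln N}$.

By (19), $R_t\le\varepsilon$ holds after $O(\sqrt N)$ generations. From then on

$$\rho_t^{-2}=\frac12+\frac{\Lambda^2}{8s_t^2}+O(\varepsilon).$$

Outside an interval of the form $(1+O(\varepsilon))\Lambda/2$, Eq. (18) moves $\ln s_t$ towards that interval by at least $\varepsilon\gamma$ per generation. There is thus a deterministic $t_1=O(\sqrt N)$ with

$$s_t=(1+O(\varepsilon))\frac\Lambda2,\qquad\rho_t=1+O(\varepsilon)\qquad(t_1\le t\le t_*). \tag{20}$$

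The steady state $s=\Lambda/2$ maximizes the last expression in (12). In the original units it reads $\sigma^2=A/2$. Moreover, the contraction rate $\gamma$ asymptotically equals the current generation's share of all evaluations so far. This is the efficient gain of stochastic approximation [18].

### B. Entering the Global Basin

Define

$$V_t=\frac{\Lambda}{2\gamma\mu_t},\qquad Z_{t,i}=\sum_{t_1\le j<t}(1-\gamma)^{t-1-j}\zeta_{j,i}.$$

By (20) and the geometric growth of $\mu_t$,

$$\sum_{t_1\le j<t}(1-\gamma)^{2(t-1-j)}\frac{s_j}{\mu_j}\le(1+O(\varepsilon))V_t.$$

Under $\mathrm E_q$, the variable $z_i$ is sub-Gaussian with variance at most $1+o(1)$. Hence

$$\ln\mathrm E_qe^{u(z_i-\mathrm E_qz_i)}\le(1+o(1))u^2/2\qquad\text{for }u=o(1).$$

Chernoff's bound at deviations of order $\sqrt{V_t\ln N}$ needs only $u=O(\ln N/\sqrt N)$. With a union bound, the following holds for all $i$ and $t_1\le t\le t_*$, with probability $1-O(N^{-\varepsilon})$:

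$$|Z_{t,i}|\le3\sqrt{V_t\ln N},\qquad|Z_{t_*,i}|\le(1+O(\varepsilon))\sqrt{2V_{t_*}\ln N}. \tag{21}$$

By (17) and (20), the difference $\Delta_t=y_{t,i}-Z_{t,i}$ satisfies

$$|\Delta_{t+1}|\le(1-0.9\gamma)|\Delta_t|+O(\varepsilon)\gamma|Z_{t,i}|+O(N^{-0.7}).$$

Iterate this from $t_1$ to $t_*$. By (13), $(1+\gamma)^{t_*-t_1}\ge\ln N/(C\ln\ln N)$. The initial value $O(\sqrt{\ln N})$ therefore contributes $o(1)$. Since $\sqrt{V_t}$ decays at the rate $\gamma/2<0.9\gamma$, the terms $Z_{t,i}$ contribute $O(\varepsilon)\sqrt{V_{t_*}\ln N}$.

Finally, (13) and $\gamma^2\vartheta_*=e_*/N$ give

$$2V_{t_*}\ln N=(1+o(1))\frac{\Lambda}{e_*k_*^2}\le\frac{\pi^2+o(1)}{1+\eta/2}.$$

For small $\varepsilon$ there is thus $\delta=\delta(\eta)>0$ with

$$\|\mathbf y_{t_*}\|_\infty\le\pi-\delta. \tag{22}$$

In particular, $\mathbf y_{t_*}\in\mathcal B$.

Iterating (19) in the same way, with the factor $1-1.8\gamma$, gives $R_{t_*}\le1.5V_{t_*}$. The side run starts with $s_0'=(2+O(\varepsilon))V_{t_*}$. Hence

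$$R_{t_*}\le s_0'\le20/\ln N. \tag{23}$$

### C. Local Convergence

In this subsection the constants depend only on $h$ and $\delta$. It is shown that side run $k=k_*$ maintains

$$R\le s',\qquad\|\mathbf y\|_\infty\le\pi-\delta/2. \tag{24}$$

This holds initially by (22) and (23).

Under (24), all but $o(N)$ components are $o(1)$, and for these $g_{s'}''\ge\Lambda h''(0)/2$. So (2) gives $D\ge\Lambda s'\sqrt N/C$. As a function of $\mathbf z$, the fitness has gradient at most $C\Lambda s'\sqrt N$ in $L^8$ and Hessian norm at most $C\Lambda s'$. The Gaussian Poincaré inequality then gives $D\le C\Lambda s'\sqrt N$.

Moreover, $\Lambda/C\le g_{s'}'(u)/u\le C\Lambda$ for $0<|u|\le\pi-\delta/2$. Lemma 3 of Appendix A therefore yields

$$\mathrm E_qx_i=-\gamma_iy_i+r_i,\qquad\frac{c_1}{\sqrt N}\le\gamma_i\le\frac C{\sqrt N},\qquad\|\mathbf r\|\le C\sqrt{s'/N},$$

with a constant $c_1>0$. As for (19), w.o.p. the next value of $R$ is at most

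$$\Big(1-\frac{2c_1}{\sqrt N}\Big)R+\frac{2s'}{\sqrt{kN}}+o\Big(\frac{s'}{\sqrt N}\Big)\le\Big(1-\frac{k^{-1/4}}{\sqrt N}\Big)s'.$$

The last inequality holds for large $k$, that is, for large $\Lambda$. This preserves the first condition in (24).

By (23), the norms of the vectors $\mathbf r$ sum to $O(k^{1/4}\sqrt{s_0'})=o(1)$. The total variance proxy of the noise in one component is at most

$$C\sum_js_j'/\mu'\le Ck^{-1/4}/\ln N.$$

For large $k$, all partial sums of noise and errors stay below $\delta/4$ with probability $1-O(1/N)$. By (15) and (22), the second condition in (24) is preserved as well.

At the end $s'\le N^{-3}$, so $f(\mathbf y)\le C\Lambda\|\mathbf y\|^2\le C\Lambda N^{-2}\le1/N$. This proves Theorem 2. ∎

## VI. Expected Runtime of Self-Adaptation

While $s\ge s_{\min}$, every offspring w.o.p. has fitness at least $s_{\min}N/2$. A run must therefore reduce its mutation strength before an offspring can reach a fixed target. Call a run of the $\sigma$SA-ES *successful* if its parent lies in $\mathcal B$ when $s$ first falls below $s_{\min}$.

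**Theorem 3.** *Fix $\kappa,\vartheta_{\min}>0$. There are $c_0>0$ and $\Lambda_0$, depending only on $h$, $\kappa$ and $\vartheta_{\min}$, such that the following holds for fixed $\Lambda\ge\Lambda_0$ and $s_{\min}\in(0,1]$. Run the $\sigma$SA-ES with $\tau\le\sqrt{\kappa/N}$, with any control of $\mu$ and $\lambda$ satisfying $\vartheta\ge\vartheta_{\min}$, and with any restart rule. Assume that every run starts with $s>8\ln\Lambda$. Then w.o.p. no run succeeds within the first*

$$n=c_0\,\frac{\Lambda^2}{\ln\Lambda}\,N\ln N$$

*evaluations.*

*Proof.* Take $\varepsilon=1/20$. The constants $C_1,C_2,C_3$ depend only on $h$, $\kappa$ and $\vartheta_{\min}$.

A successful run has a final stretch with $s\le2s_1$, which begins when $s$ crosses $2s_1$ from above. A union bound over at most $n$ crossings allows one to treat its beginning as a stopping time. The generations of the stretch are admissible with $s_{\max}=2s_1$.

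W.o.p. each generation changes $\ln s$ by at most $2\tau\ln N$. The stretch thus begins with $s=2s_1-o(1)$. Call its generations until $s$ first falls below $s_1$ the *passage*.

*The passage injects variance.* The claim is that w.o.p.

$$\sum_{\text{passage}}v_t\ge V:=\frac1{C_2c_0\ln N}. \tag{25}$$

If more than $N^{\varepsilon/2}$ generations of the passage have $\mu\le N^{\varepsilon/2}$, the sum exceeds $s_1$ and (25) holds. Otherwise these generations change $\ln s$ by $o(1)$ in total.

In every other generation, Jensen's inequality gives $\Delta\ln s\ge2\tau\langle\xi\rangle$. W.o.p., $\langle\xi\rangle=\mathrm E_q\xi+o(1)$. By (3) and (5), $\sum_ig_s''(y_i)\le3N$ and $D\ge\Lambda\sqrt N/2$. Lemma 1(b) then yields

$$\Delta\ln s\ge-\frac{C_1s_1}{\Lambda\sqrt N}.$$

The passage therefore contains $L\ge\Lambda\sqrt N/(2C_1s_1)$ generations. By Cauchy–Schwarz,

$$\sum v_t\ge s_1\sum\frac1{\mu_t}\ge\frac{s_1L^2}{n},$$

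which proves (25).

*This variance moves components out of the basin.* Apply Lemma 2 from the beginning of the stretch, with $b_0=-1$ and speed $5/V$ until the level reaches $\pi+\varepsilon$. By (25) it does so during the passage. The terms $2\theta_t^2v_t/\varepsilon$ total at most $1000/V$.

Throughout the stretch, $\iota_t\le C_3s_1/\Lambda^2$. This follows from (3) during the passage and from (12) afterwards.

Divide the stretch into epochs as in Sec. IV-B. If fewer than $J$ epochs are completed, then at its end

$$\ell\le(1000C_2+8C_3)\,c_0\ln N+O(J).$$

Choose $c_0$ so that the coefficient of $\ln N$ is at most $1/2$.

If at least $J$ epochs are completed, start instead from the cheapest of the last $J$, as in Sec. IV-B. This gives $\ell\le Cn/(JN)+\frac12\ln N+O(J)$.

For large $J$ and $N$, both cases give $\ell\le(1-4\varepsilon)\ln N$. By Lemma 2, the last parent lies outside $\mathcal B$. ∎

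## VII. Conclusion and Outlook

For large $N$ and high multimodality, the best runtime of an admissibly controlled $(\mu/\mu_I,\lambda)$-ES on the Rastrigin function is about $0.25\,\alpha^2A\,N\ln N$. To leading order, neither restarts nor knowledge of the landscape improves on Algorithm 2. The same algorithm is optimal for all wave shapes of Sec. II.

Theorem 3 shows a limit of tuning $\tau$. Self-adaptation passes slowly through a range of mutation strengths in which selection carries little information about the global structure. Unless the population is large during this passage, the recombination noise pushes components out of the global basin.

The results take $N\to\infty$ at fixed large $\Lambda$. No explicit thresholds for $N$ or $\Lambda$ are given, and no experiments were made. Theorem 1 does not cover weighted recombination, mirrored sampling, covariance adaptation, or mutation strengths that tend to zero or infinity with $N$ before the basin is entered. Theorem 3 does not identify the best $\tau$ for the $\sigma$SA-ES, so it does not conflict with the comparisons in [5]. Whether cumulative step-size adaptation suffers the same slowdown remains open.

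## Appendix A: Selection Response

The argument adapts the proof of the second-order Poincaré inequality by Stein's method [19], [20].

**Lemma 3.** *Let $\mathbf X$ be a standard Gaussian vector. Let $W=W(\mathbf X)$ be smooth, without atoms, with mean zero and variance one. Assume that the $L^8$-norms of $\|\nabla W\|$ and $\sqrt N\|\nabla^2W\|_{\mathrm{op}}$ are at most $L$. Then, uniformly in $\bar q$,*

$$|\Pr(W<\bar q)-\Phi(\bar q)|\le\frac{C_L}{\sqrt N},\qquad\big\|\mathrm E[\mathbf X\mathbf 1_{W<\bar q}]+\phi(\bar q)\,\mathrm E\nabla W\big\|\le\frac{C_L}{\sqrt N}.$$

*Proof.* Let $P_t$ be the Ornstein–Uhlenbeck semigroup. Put

$$\mathbf U=\int_0^\infty e^{-t}P_t\nabla W\,dt,\qquad\Gamma=\mathbf U\cdot\nabla W.$$

Gaussian integration by parts gives $\mathrm E[WF]=\mathrm E[\mathbf U\cdot\nabla F]$ for square-integrable $F$ with square-integrable gradient [20]. In particular $\mathrm E\Gamma=1$.

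One has $\mathrm E\mathbf U=\mathrm E\nabla W$ and $\nabla\mathbf U=\int_0^\infty e^{-2t}P_t\nabla^2W\,dt$. Let a subscript $\mathbf v$ denote the component along a unit vector $\mathbf v$. The Gaussian Poincaré inequalities in $L^4$ and $L^2$ yield

$$\|\Gamma-1\|_{L^4}+\|U_{\mathbf v}-\mathrm EU_{\mathbf v}\|_{L^2}\le C_LN^{-1/2}. \tag{A.1}$$

The function $S(u)=\Phi(\min(u,\bar q))\,(1-\Phi(\max(u,\bar q)))/\phi(u)$ solves Stein's equation

$$S'(u)-uS(u)=\mathbf 1_{u<\bar q}-\Phi(\bar q).$$

It is unimodal, with $0\le S\le1$ and $|S'|\le1$ [20]. Taking $F=S(W)$ and $F=X_{\mathbf v}S(W)$ gives

$$\Pr(W<\bar q)-\Phi(\bar q)=\mathrm E[S'(W)(1-\Gamma)],$$

$$\mathrm E[X_{\mathbf v}\mathbf 1_{W<\bar q}]=\mathrm E[X_{\mathbf v}S'(W)(1-\Gamma)]-\mathrm E[U_{\mathbf v}S(W)]. \tag{A.2}$$

The first identity and (A.1) prove the first claim. Since $S$ has total variation at most two, that claim implies $\mathrm ES(W)=\mathrm ES(Z)+O(N^{-1/2})$ for standard normal $Z$. Multiplying Stein's equation at $Z$ by $Z$ and integrating by parts shows $\mathrm ES(Z)=\phi(\bar q)$. The second claim now follows from (A.1) and (A.2). ∎

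**Proof of Lemma 1.** Take $\mathbf X=(\mathbf z,\xi)$, $W=(Q-\mathrm EQ)/D$, $\bar q=(q-\mathrm EQ)/D$ and $\hat c=\phi(\bar q)/p$. Put $\tilde\sigma=\sigma e^{\tau\xi}$ and $Y=\sqrt N+\|\mathbf y\|$. With the derivatives of $f$ taken at $\mathbf y+\mathbf x$,

$$\nabla_{\mathbf z}Q=\tilde\sigma\nabla f,\qquad\partial_\xi Q=\tau\,\mathbf x\cdot\nabla f,\qquad\nabla^2_{\mathbf z}Q=\tilde\sigma^2\nabla^2f,$$

$$\partial_\xi\nabla_{\mathbf z}Q=\tau\tilde\sigma(\nabla f+\nabla^2f\,\mathbf x),\qquad\partial_\xi^2Q=\tau^2(\mathbf x\cdot\nabla f+\mathbf x\cdot\nabla^2f\,\mathbf x).$$

One has $\|\nabla^2f\|_{\mathrm{op}}\le C$ and $\|\nabla f\|\le C(Y+\|\mathbf x\|)$. In $L^8$, the gradient of $Q$ is therefore $O(Y)$ and its Hessian norm is $O(Y/\sqrt N)$. By (5), $D\ge Y/C$, so Lemma 3 applies. Its first claim gives $\Phi(\bar q)=\vartheta+o(1)$, and hence $\hat c=c_\vartheta+o(1)$.

*(a) and (b).* Conditioning on $\xi$ gives

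$$\mathrm E\,\partial_{z_i}Q=\sigma g_s'(y_i)+O(\tau(1+|y_i|)),\qquad\mathrm E\,\partial_\xi Q=\tau s\sum_ig_s''(y_i)+O(\tau^2N).$$

After division by $D$, the errors have Euclidean norm $O(N^{-1/2})$. By Cauchy–Schwarz in each direction, $\|\mathrm E_q[(\tilde\sigma-\sigma)\mathbf z]\|=O(\tau)$. The second claim of Lemma 3 now proves (a) and (b).

*(c).* For $\tau=0$, one has $W=\sum_jW_j(z_j)$ with independent centered terms, and $U_j$ depends only on $z_j$. Each of $W_i$, $\partial_iW$ and $U_i$ is $O(\ln N/\sqrt N)$ in every fixed $L^m$.

Put $W'=W-W_i$, which is independent of $z_i$. W.o.p., $|W_i|\le\ln^2N/\sqrt N$. The first claim of Lemma 3 thus gives

$$\Pr(\mathbf 1_{W<\bar q}\ne\mathbf 1_{W'<\bar q})\le C\ln^2N/\sqrt N. \tag{A.3}$$

This implies $\mathrm E_qz_i^2=1+o(1)$. Together with Stein's equation and $|(uS)'|\le1+|u|$, it also implies $\|S'(W)-S'(W')\|_{L^2}\le CN^{-0.2}$.

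Now use (A.2) in the $i$-th coordinate direction. By (A.1), replacing $W$ by $W'$ in the first term costs $O(N^{-0.7})$. By independence, what remains equals

$$-\mathrm E[z_iS'(W')U_i\,\partial_iW]=O(\ln^2N/N).$$

Since $S$ is Lipschitz, the same replacement in the second term gives

$$\mathrm E[U_iS(W)]=\phi(\bar q)\,\mathrm EU_i+O(\ln^2N/N).$$

Hence $\|\mathbf r\|_\infty\le CN^{-0.7}$.

Finally, put $T=(\|\mathbf z\|^2-N)/\sqrt N$. The pair $(T,W)$ is a sum of independent centered vectors whose third absolute moments total $O(\ln^3N/\sqrt N)$. Lyapunov's central limit theorem applies along every subsequence on which the covariance converges. Since $\mathrm ET^2=2$, it follows uniformly that

$$\mathrm E[T\mathbf 1_{W<\bar q}]=-\phi(\bar q)\operatorname{Cov}(T,W)+o(1).$$

Gaussian integration by parts gives $\operatorname{Cov}(\|\mathbf z\|^2,Q)=s\sum_ig_s''(y_i)$. Dividing by $p$ proves the last statement of (c). ∎
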